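# A Note on Multiplying Matrices with Compressible Products, without Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwen and Spencer gave a deterministic $O(N^{2+\epsilon})$-time algorithm for a near-best $m$-term approximation to each column of an $N\times N$ product $AB$. It assumes that the sorted entries of each column are bounded by $C2^{-\gamma l}$, $l=1,2,\dots$, with $m,1/\gamma=O(N^{\beta^-})$ and $\beta^-<.29462\ldots$. We give a short proof over this whole range, in which extractor-based compressed sensing is replaced by one induction on Vandermonde matrices of constant size. The only result quoted in the proof is Coppersmith's bound for rectangular products.

The statement needs one correction. Its additive error term, when nonzero, must be bounded below by $C^2 4^{-\gamma N^b}$, where $b$ is any fixed number between $\beta^-$ and $.29462\ldots$. Some such proviso is also needed by the original algorithm, and by a theorem of Chen the statement with no proviso is equivalent to $\omega=2$.

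*Key words:* matrix multiplication, compressed sensing, deterministic algorithms, approximation algorithms

## 1 Introduction

Let $\omega$ be the infimum of the numbers $c$ for which two $N\times N$ matrices can be multiplied with $O(N^c)$ arithmetic operations. Clearly $\omega\ge 2$, and a recent preprint [13] gives $\omega\le 9/4$ over $\mathbb C$. Exponent two has long been attainable when one factor is thin, by the following result of Coppersmith [6].

**Theorem 1** *Put $\beta=.29462\ldots$. For each $\epsilon>0$, the product of an $N\times N$ matrix and an $N\times N^{\beta}$ matrix can be found with $O(N^{2+\epsilon})$ operations.*

Iwen and Spencer [12] applied this to square matrices whose product has compressible columns. They choose a measurement matrix $\mathcal M$ with few rows, compute $(\mathcal MA)B$ by Theorem 1, and reconstruct the columns of $AB$ one at a time. The difficulty lies in finding a deterministic reconstruction that tolerates noise. For this they sketch a modification of Indyk's extractor-based algorithm [10], combined with the number-theoretic measurements of [11].

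We keep their outline and replace the reconstruction by an elementary recursion (Theorem 3). It uses no extractors, expanders, finite fields or primes.

The main theorem of [12] cannot be taken entirely as printed. In the notation of Section 2, it asserts that if $AB$ is $(C,\gamma)$-compressible and $m,1/\gamma=O(N^{\beta^-})$ with $\beta^-<\beta$, then $O(N^{2+\epsilon})$ operations produce a matrix $U_m$ with

$$\|AB-U_m\|_{\mathrm F}^2\le\|AB-U_m^{\rm opt}\|_{\mathrm F}^2+\Delta,\qquad \Delta=\frac1N\sum_{j=1}^N\mu_j^2. \tag{1}$$

Here $\mu_j$ is the $(m+1)$st largest magnitude in column $j$ of $AB$. Inequality (1) is unchanged by scaling, but every matrix becomes compressible when scaled down far enough. Read literally, then, the theorem applies to all products. Section 4 shows that the algorithm of [12] does not satisfy this reading, and that the reading is equivalent to $\omega=2$.

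What we prove (Theorem 4) is (1) with $\Delta$ replaced by $\max\{\Delta,\rho^2\}$, where $\rho=C2^{-\gamma N^b}$ for any fixed $b\in(\beta^-,\beta)$. Note that $\rho$ is the size allowed for an entry of rank $N^b$, which lies far beyond rank $m$. We obtain (1) itself when $\Delta\ge\rho^2$ and when $\Delta=0$. For fixed $C$ we also obtain it for all inputs given to $N^{o(1)}$ binary places. The corollary of [12] on exactly sparse products follows unchanged.

## 2 Preliminaries

Arithmetic operations and comparisons on real numbers are exact and have unit cost. A complex number is a pair of reals. We write $X^j$ for the $j$th column of a matrix $X$, and $\|X\|_{\mathrm F}^2=\sum_j\|X^j\|_2^2$.

As in [12], a vector is *$(C,\gamma)$-compressible* if its $l$th largest magnitude is at most $C2^{-\gamma l}$ for every $l$. A matrix is $(C,\gamma)$-compressible if each column is. For $m<N$, we let $U_m^{\rm opt}$ be a best Frobenius approximation to $AB$ with at most $m$ nonzero entries per column. It is obtained by keeping $m$ entries of largest magnitude in each column.

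For real $k>0$ and $\eta\ge0$, call a vector *$(k,\eta)$-sparse* if at most $k$ of its entries have magnitude greater than $\eta$. A $(C,\gamma)$-compressible vector is $(k,C2^{-\gamma k})$-sparse for every $k$.

### 2.1 Compressed Sensing

A vector with $k$ nonzero entries can be recovered from $2k$ Vandermonde measurements by Prony's method. Noise is the obstacle. With $2k$ consecutive Fourier coefficients it can be amplified by $(N/k)^{\Omega(k)}$, which overwhelms a tail of size $2^{-\gamma k}$ for constant $\gamma$.

Among the successors of [12], Bennett, Gajulapalli, Golovnev and Warton [1] treat exactly sparse products deterministically over any ring. They use the decoder of [2] and the expanders of [8], and Graia [7] builds on the same scheme. Pagh [14] and Bringmann, Fischer and Nakos [4] allow noise, but their algorithms are randomized.

We use Vandermonde matrices only in a constant dimension $q$, where their conditioning is harmless and exhaustive search is cheap. For $1\le s\le q$, let $V_s$ be the $2s\times q$ matrix with $(i,j)$ entry $j^{\,i-1}$. Any set of at most $2s$ of its columns is linearly independent.

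For $\mathbf y\in\mathbb C^{2s}$, let $F_s(\mathbf y)$ minimize $\|\mathbf y-V_s\mathbf z\|_2$ over the vectors $\mathbf z$ with at most $s$ nonzero entries. Solving a least squares problem for each possible support finds $F_s(\mathbf y)$ in a number of operations that depends only on $q$.

**Lemma 2** *There is a constant $L=L(q)\ge1$ such that the following hold for all $s\le q$, $\mathbf z\in\mathbb C^q$ and $\eta\ge 0$.*

*(a) $\|V_s\mathbf z\|_\infty\le L\|\mathbf z\|_\infty$.*

*(b) If $\mathbf z$ is $(s,\eta)$-sparse and $\|\mathbf y-V_s\mathbf z\|_\infty\le\eta$, then $\|F_s(\mathbf y)-\mathbf z\|_\infty\le L\eta$.*

*Proof.* Part (a) is clear. For (b), obtain $\mathbf z^*$ from $\mathbf z$ by zeroing the entries of magnitude at most $\eta$. With constants depending only on $q$,

$$\|\mathbf y-V_sF_s(\mathbf y)\|_2\le\|\mathbf y-V_s\mathbf z^*\|_2=O(\eta).$$

Hence $\|V_s(F_s(\mathbf y)-\mathbf z^*)\|_2=O(\eta)$. The vector $F_s(\mathbf y)-\mathbf z^*$ has at most $2s$ nonzero entries, and each of the finitely many submatrices formed by at most $2s$ columns of $V_s$ has a left inverse. So this vector has norm $O(\eta)$. Finally, $\|\mathbf z^*-\mathbf z\|_\infty\le\eta$. $\square$

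## 3 Approximating Matrix Products

Cut a vector with $k$ large entries into blocks of length $q$. At most $k/s$ blocks contain $s$ or more large entries, and a block with at most $2s$ large entries needs only $4s$ measurements. If we recover the lighter blocks first, each doubling of $s$ should therefore cost about $(k/s)\cdot4s=4k$ measurements.

This doubling step is not new. In noiseless form it is Graia's nested recovery [7, Section 3], where it is used once to combine two expander-based schemes. The pattern goes back to multistage decoding of generalized concatenated and tensor product codes [3,9]. When iterated, it produces measurements like those of hyperbolic codes [15] and of the multivariate Prony method [16].

Our observation is that iterating the step with blocks of constant length makes the expanders unnecessary even in the presence of noise. The noise grows, but slowly enough for exponential decay to absorb it.

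**Theorem 3** *Fix $\delta>0$. For every $N$ and every real $k>0$, there are a matrix $\mathcal M$ with $N$ columns and $O(kN^\delta)$ rows, and a map $R$, such that*

$$\|R(\mathcal M\mathbf x)-\mathbf x\|_\infty\le 2^{O(N^\delta)}\eta$$

*for all $\eta\ge0$ and all $(k,\eta)$-sparse $\mathbf x\in\mathbb C^N$. Both $\mathbf x\mapsto\mathcal M\mathbf x$ and $R$ can be evaluated deterministically with $O(N^{1+\delta})$ operations. The implied constants depend only on $\delta$.*

*Proof.* Choose an integer $t\ge2$ with $4t\le2^{\delta t}$. Put $q=2^t$ and take $L$ from Lemma 2. After padding with zeros, which increases $N$ by a factor less than $q$, we may assume that $N=q^d$. Then

$$(4t)^d\le N^\delta. \tag{2}$$

By induction on $d$ we construct, for every real $k>0$, a matrix $\mathcal M_{d,k}$ with at most $(4t)^dk$ rows and a map $R_{d,k}$ with error at most $E_d\eta$, where

$$E_0=1,\qquad E_d=(L^2E_{d-1})^t.$$

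For $d=0$ the vector is a single number. If $k\ge1$, measure it and return it. If $k<1$, its magnitude is at most $\eta$, so measure nothing and return $0$.

For $d\ge1$, arrange $\mathbf x$ as a $q\times q^{d-1}$ array $X$. Let $s$ run through the $t$ values $1,2,4,\dots,q/2$.

*Measurements.* For each $s$, apply $\mathcal M_{d-1,k/s}$ to each of the $4s$ rows of $V_{2s}X$. This defines $\mathcal M_{d,k}$. Its number of rows is at most

$$\sum_s4s\cdot(4t)^{d-1}\frac ks=(4t)^dk.$$

*Recovery.* Start with the estimate $Z=0$ of $X$. For each $s$ in increasing order, perform the following round, and return $Z$ at the end.

(i) Apply $\mathcal M_{d-1,k/s}$ to the rows of $V_{2s}Z$ and subtract the results from the given measurements. This yields the measurements of the rows of $V_{2s}(X-Z)$. Apply $R_{d-1,k/s}$ to each, and let $W$ be the array of recovered rows.

(ii) Put $Y=W+V_{2s}Z$. Replace each column $Z^j$ by $F_{2s}(Y^j)$.

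*Error.* Define the *weight* of a column of $X$ to be its number of entries of magnitude greater than $\eta$. Suppose that at the start of round $s$, for some $e\ge\eta$,

$$\|X^j-Z^j\|_\infty\le e\quad\text{whenever $X^j$ has weight less than $s$.} \tag{3}$$

This is true for $s=1$ with $e=\eta$.

At most $k/s$ columns have weight $s$ or more. By (3) and Lemma 2(a), each row of $V_{2s}(X-Z)$ is therefore $(k/s,Le)$-sparse. By the induction hypothesis, every entry of

$$Y-V_{2s}X=W-V_{2s}(X-Z)$$

has magnitude at most $e'=E_{d-1}Le$.

Since $e'\ge\eta$, a column of weight at most $2s$ is $(2s,e')$-sparse. By Lemma 2(b), step (ii) recovers each such column with error at most $Le'=L^2E_{d-1}e$. Thus (3) holds for the next round, with $e$ multiplied by $L^2E_{d-1}$.

In the last round $2s=q$, so every column has weight at most $2s$. The final error is therefore at most $(L^2E_{d-1})^t\eta=E_d\eta$, which completes the induction. By (2), the number of rows is at most $kN^\delta$, and

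$$E_d=L^{2(t+t^2+\dots+t^d)}\le L^{4t^d}=2^{O(N^\delta)}.$$

*Time.* The arrays $V_{2s}X$ have fewer than $4q$ rows in total. Hence $\mathcal M_{d,k}$ has at most $(4q)^d$ rows, whatever the value of $k$. Also, measuring or recovering at level $d$ makes at most $8q$ calls to these two procedures at level $d-1$. The larger of their worst-case costs, $T_d$, thus satisfies

$$T_d\le8q\,T_{d-1}+O((4q)^d).$$

So $T_d=O((8q)^d)$, which is $O(N^{1+\delta})$ by (2), because $8\le4t$. $\square$

We now follow the outline of [12]. Fix $0\le\beta^-<b<\beta$ and $\epsilon>0$. Take $\mathcal M$ and $R$ from Theorem 3 with

$$k=\lceil2N^b\rceil,\qquad 0<\delta<\min\{\epsilon,\ \beta-b,\ b-\beta^-\}.$$

Given $A$, $B$ and $m$, proceed as follows.

1. Compute $\mathcal MA$ column by column. It has $O(N^{b+\delta})$ rows, so Theorem 1, transposed, applies to the product $(\mathcal MA)B=\mathcal M(AB)$. Compute this product.
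2. Apply $R$ to each column of the result.
3. Keep $m$ entries of largest magnitude in each recovered column, and set the others to zero. Call the resulting matrix $U_m$.

Each step takes $O(N^{2+\epsilon})$ operations. For $N$ below a constant we replace the first two steps by direct multiplication, so in the proofs we may assume that $N$ is large.

**Theorem 4** *Fix $0\le\beta^-<b<.29462\ldots$ and $\epsilon>0$. Let $A,B$ be complex $N\times N$ matrices such that $AB$ is $(C,\gamma)$-compressible, and suppose that $m,1/\gamma=O(N^{\beta^-})$. Put $\rho=C2^{-\gamma N^b}$. In $O(N^{2+\epsilon})$ operations, the deterministic algorithm above returns a matrix $U_m$ with at most $m$ nonzero entries per column and*

$$\|AB-U_m\|_{\mathrm F}^2\le\|AB-U_m^{\rm opt}\|_{\mathrm F}^2+\max\{\Delta,\rho^2\}.$$

*If $\Delta=0$, then $U_m=AB$. In particular, (1) holds unless $0<\Delta<\rho^2$.*

*Proof.* Every column of $AB$ is $(k,\rho2^{-\gamma N^b})$-sparse. Since $\gamma N^b=\Omega(N^{b-\beta^-})$ and $\delta<b-\beta^-$, step 2 recovers each entry of $AB$ with error at most

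$$e=2^{O(N^\delta)-\gamma N^b}\rho\le\frac{\rho}{6N^2}.$$

It remains to account for step 3. Let $\mathbf v$ be a column of $AB$, let $\mu$ be its $(m+1)$st largest magnitude, and let $\mathbf u$ and $\mathbf u^{\rm opt}$ be the corresponding columns of $U_m$ and $U_m^{\rm opt}$. Let $S$ and $T$ be the sets of $m$ positions kept in $\mathbf u$ and $\mathbf u^{\rm opt}$, respectively. Then

$$\|\mathbf v-\mathbf u\|_2^2-\|\mathbf v-\mathbf u^{\rm opt}\|_2^2\le me^2+\sum_{i\in T\setminus S}|v_i|^2-\sum_{j\in S\setminus T}|v_j|^2. \tag{4}$$

Match the indices $i\in T\setminus S$ one-to-one with the indices $j\in S\setminus T$. Step 3 preferred $j$ to $i$, so $|v_i|\le|v_j|+2e$. Also $|v_j|\le\mu$, because $j\notin T$. Each pair therefore contributes at most $4e\mu+4e^2$. By the arithmetic–geometric mean inequality, (4) is at most

$$4me\mu+5me^2\le\frac{\mu^2}{2N}+8Nm^2e^2+5me^2\le\frac{\mu^2}{2N}+13N^3e^2.$$

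Summing over the columns gives an excess error of at most

$$\frac\Delta2+13N^4e^2\le\frac{\Delta+\rho^2}{2}\le\max\{\Delta,\rho^2\}.$$

If $\Delta=0$, each column has at most $m\le k$ nonzero entries. Theorem 3 with $\eta=0$ shows that step 2 is exact, so $U_m=AB$. $\square$

**Corollary 5** *Fix $0\le\beta^-<.29462\ldots$ and $c,\epsilon>0$.*

*(a) If no column of $AB$ has more than $cN^{\beta^-}$ nonzero entries, then $AB$ can be computed exactly and deterministically with $O(N^{2+\epsilon})$ operations.*

*(b) In Theorem 4, suppose that the real and imaginary parts of all entries of $A$ and $B$ are integer multiples of $2^{-p}$, and that $p$ and $\log C$ are at most $N^{o(1)}$. Then (1) holds, whatever the value of $\Delta$.*

*Proof.* In (a), every column is $(k,0)$-sparse for large $N$, so step 2 returns $AB$. In (b), each nonzero entry of $AB$ has magnitude at least $2^{-2p}$, which exceeds $\rho$ for large $N$. Every column is again $(k,0)$-sparse, so step 2 is exact and $U_m$ is optimal. $\square$

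## 4 Discussion

The proof is short because matrix multiplication asks little of the reconstruction. The scheme in [12] is designed to run in sublinear time and to amplify noise by only $N^{O(\log N)}$. Theorem 3 claims neither property, and neither is needed. We can afford $N^{1+\epsilon}$ operations per column, and increasing the sparsity parameter by $O(N^\delta/\gamma)$ cancels an amplification of $2^{O(N^\delta)}$.

The value of $\beta$ enters only through Theorem 1. The recent rectangular bound in [17] therefore allows $.29462\ldots$ to be replaced by $1/2$ throughout.

We close by explaining the exception $0<\Delta<\rho^2$. Let $1\le m<N$. The right side of (1) is zero if $AB=0$, and is strictly less than $\|AB\|_{\mathrm F}^2$ otherwise. So any matrix $U_m$ satisfying (1) has the property

$$U_m=0\iff AB=0. \tag{5}$$

Now let $\mathcal M$ be any matrix with fewer than $N$ rows. Choose $\mathbf v\ne0$ in its kernel with $\|\mathbf v\|_\infty\le C2^{-\gamma N}$. The zero matrix and the matrix whose columns all equal $\mathbf v$ are both $(C,\gamma)$-compressible, and they have the same measurements. By (5), no algorithm that sees only $\mathcal MAB$ satisfies (1) on both.

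This applies to the algorithm of [12]. The estimate on which that paper relies, its equation (8), is an absolute error $N^{O(\log N)}C2^{-\gamma r}/\gamma$ per entry, where $r$ is the sparsity parameter. Passing from that estimate to (1) requires a lower bound on $\Delta$, as it does here.

Other deterministic algorithms meet a similar obstacle. We use a theorem of Chen [5]: if deterministic algebraic computation trees, using arithmetic and comparisons, decide $XY=Z$ for all real $n\times n$ matrices in $O(n^c)$ operations, then $\omega\le c$. This theorem plays no part in Section 3.

**Proposition 6** *The following are equivalent.*

*(a) For every $\epsilon>0$, a deterministic algorithm using $O(N^{2+\epsilon})$ operations achieves (1) with $m=1$ for all $A,B$ whose product is $(1,1)$-compressible.*

*(b) $\omega=2$.*

*Proof.* If $\omega=2$, compute $AB$ and truncate it; this achieves (1) for all parameters. Conversely, given real $n\times n$ matrices $X,Y,Z$, put $N=2n$ and

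$$A=\lambda\begin{pmatrix}X&-I\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}Y&0\\Z&0\end{pmatrix},\qquad \lambda=\frac{2^{-N}}{1+\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2+\|Z\|_{\mathrm F}^2}.$$

The product $AB$ has upper left block $\lambda(XY-Z)$ and is zero elsewhere. Its entries have magnitude at most $2^{-N}$, so it is $(1,1)$-compressible. By (5), the algorithm in (a) decides $XY=Z$ in $O(n^{2+\epsilon})$ operations. Chen's theorem gives $\omega=2$. $\square$
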